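# A Logic of Announcing Why and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Someone who tells us why the train is late rules out every situation in which that explanation fails. We add such announcements of explanations to the logic of knowing why of Xu, Wang and Studer, who suggested them as future work. Together with their conditional knowing-why operator, the new operator makes satisfiability undecidable, already for one agent and non-nested announcements that explain only propositional letters. This holds for every tautology ground, with or without factivity and introspection, and also over finite models. The logic remains undecidable without the conditional operator. For the empty ground and the class of all models, we determine exactly where undecidability begins, in terms of the number of agents, the nesting of announcements and the presence of conditions.

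## 1 Introduction

Logics of "knowing-wh" pack a quantifier and a knowledge operator into one modality [13]. One reason for doing so is to avoid the undecidability of quantified epistemic logic. Xu, Wang and Studer [15] apply this idea to knowing why. Their formula $Ky_i\varphi$ says that agent $i$ knows $\varphi$ and that a single explanation accounts for $\varphi$ in all worlds she considers possible. They prove completeness with and without introspection, and they propose several extensions. Two of these are illustrated by the following sentences:

- *Given* that it snowed last night, I know why the train is late.
- After the conductor *announces why* the train is late, I will know whether it snowed.

The first extension is a conditional operator $Ky_i(\psi,\varphi)$. It is defined in [15] and axiomatized by Pischke [11]. The second is described in [15] only by analogy with the public inspection of values [6], and Pischke also leaves its study to future work.

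We make the analogy precise as follows. Inspecting a constant removes the worlds where it does not have its actual value. Announcing why $\varphi$ picks an actual explanation of $\varphi$ and removes the worlds where that explanation fails. A fact may have several explanations, so our formula $[?\varphi]\psi$ says that $\psi$ holds *whichever* of them is announced.

We show that there is very little room for this operator in a decidable logic. Call the nesting depth of announcements the *rank* of a formula. For satisfiability over all models, the picture is as follows.

| | rank 0 | rank $\le 1$ | rank $\le k$, for $k\geq 2$ |
|---|---|---|---|
| no conditions, one agent | decidable | decidable | **undecidable** |
| no conditions, two or more agents | decidable | **undecidable** | **undecidable** |
| conditions, one or more agents | decidable | **undecidable** | **undecidable** |

The logic depends on a *tautology ground*, the set of tautologies regarded as self-evident. We prove the undecidable entries for every ground and the decidable entries for the empty ground. The one-agent lower bounds also hold over factive and introspective models.

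The main case is rank 1 in the last row. There a formula can examine only one announced explanation at a time, so it seems unable to compare neighbouring cells of a grid. Three ideas overcome this:

- The worlds where an explanation is correct can encode a record with several fields. Conditional knowledge why supplies records in which chosen fields are left unrestricted.
- Applying one explanation to another joins two records. One announcement can then test whether they agree on a field.
- A rich ground produces many unintended explanations. We absorb them in an algebra that works for all grounds at once.

Section 2 gives the language and the semantics. Section 3 proves the lower bounds, and Section 4 the matching decidability results. Section 5 compares them with earlier work, and Section 6 lists what remains open.

## 2 A Logic of Announcing Why

**Definition 1 (Language).** Let $p$ range over a countably infinite set of letters and $i$ over a countable set of agents. Formulas are given by
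$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Ky_i(\varphi,\varphi)\mid[?\varphi]\varphi .$$

We read $\varphi\to\psi$ as $\neg(\varphi\wedge\neg\psi)$. We write $\widehat K_i$ and $\langle?\varphi\rangle$ for the duals of $K_i$ and $[?\varphi]$, and $Ky_i\varphi$ for $Ky_i(\top,\varphi)$. A formula is *plain* if $Ky_i$ occurs in it only in this unary form.

Letters have rank $0$. The rank of $[?\varphi]\psi$ is one more than the maximum of the ranks of $\varphi$ and $\psi$, and all other operators take the maximum. Thus the language of [15] consists of the plain formulas of rank $0$. With one agent we omit the index $i$.

Fix a *tautology ground* $\Lambda$, that is, a set of propositional tautologies. The models are those of [15].

**Definition 2 (Model).** A model is a tuple $\mathcal M=(W,E,\{R_i\},\mathcal E,V)$. Here $W\neq\emptyset$, each $R_i$ is an equivalence relation on $W$, and $V$ is a valuation. The set $E$ of explanations has a binary operation $\cdot$ and a distinguished element $e$. The function $\mathcal E$ assigns a set $\mathcal E(t,\varphi)\subseteq W$ to each explanation and formula, subject to:

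- (I) $\mathcal E(s,\varphi\to\psi)\cap\mathcal E(t,\varphi)\subseteq\mathcal E(s\cdot t,\psi)$;
- (II) $\mathcal E(e,\varphi)=W$ for all $\varphi\in\Lambda$.

We say that $t$ *explains* $\varphi$ at the worlds of $\mathcal E(t,\varphi)$. A model is *factive* if every formula explained at a world is true there. It is *introspective* if, whenever a formula beginning with $K_i$, $\neg K_i$, $Ky_i$ or $\neg Ky_i$ holds at $w$, some $t$ explains it throughout $R_i(w)$. We write $\mathbb C$, $\mathbb C_F$, $\mathbb C_I$ and $\mathbb C_{FI}$ for the classes of all, factive, introspective, and factive introspective models. A model is *finite* if $W$ is.

**Definition 3 (Semantics).** The clauses for letters, Boolean connectives and $K_i$ are the usual ones. Put
$$\|t:\varphi\|=\{v\in\mathcal E(t,\varphi)\mid\mathcal M,v\vDash\varphi\}.$$
Let $\mathcal M|X$ be the result of restricting the worlds, the relations, $\mathcal E$ and $V$ to $X$. Then:

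- $\mathcal M,w\vDash Ky_i(\psi,\varphi)$ iff for some $t\in E$, every $\psi$-world of $R_i(w)$ lies in $\|t:\varphi\|$;
- $\mathcal M,w\vDash[?\varphi]\psi$ iff $\mathcal M|X,w\vDash\psi$ for every set $X=\|t:\varphi\|$ that contains $w$.

The first clause is from [15]. The second is our rendering of the suggestion made there.

For example, $[?p]Ky_i\,p$ is valid. The formula $K_i\langle?p\rangle\top\wedge\neg Ky_i\,p$ says that $i$ knows $p$ to be true and explicable, but does not know why it holds. The formula $\langle?p\rangle K_iq\wedge\langle?p\rangle\neg K_iq$ says that one explanation of $p$ reveals $q$ while another does not.

Condition (I) gives
$$\|s:\varphi\to\psi\|\cap\|t:\varphi\|\subseteq\|s\cdot t:\psi\|.\tag{App}$$

**Remark 4.** The truth of a one-agent formula at $w$ depends only on $\mathcal M|R(w)$. When analysing a model of such a formula, we may therefore assume that $R$ is universal.

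We allow $\cdot$ to be any operation. To make every product a new object, replace $E$ by the formal terms over $E$, and let each term explain whatever its value explains. For each $\varphi$, this leaves the family of sets $\mathcal E(t,\varphi)$ unchanged, so it affects none of our results.

## 3 Undecidability

A *tiling system* $\mathcal T$ is a finite non-empty set of tiles with binary relations $H_1,H_2$. Put $\varepsilon_1=(1,0)$ and $\varepsilon_2=(0,1)$. A *tiling* of $Z^2$, where $Z$ is $\mathbb N$ or $\mathbb Z_N$, is a map $f$ from $Z^2$ to the tiles such that $(f(\pi),f(\pi+\varepsilon_d))\in H_d$ for all $\pi$ and $d$. We use the following known result.

**Theorem 5** ([4, 9]; see also [5, Section 3.1]). *No decidable set contains all tiling systems that tile some torus $\mathbb Z_N^2$ and only tiling systems that tile $\mathbb N^2$.*

By repeating a tiling of a torus, we may assume that $3$ divides $N$.

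Throughout this section, $d\in\{1,2\}$ and $\bar d=3-d$. We let $a,b$ range over $\mathbb Z_3$, $\alpha=(a,b)$ over $\mathbb Z_3^2$, and $\sigma,\tau$ over tiles. The *class* of a position $(n,m)$ is its residue in $\mathbb Z_3^2$. Coordinates that occur as indices of letters are read modulo $3$.

### 3.1 One agent and no nesting

We use three groups of letters:

- the *labels* $o_d$, $x_{d,a}$ and $\tau_\alpha$;
- the *topics* $p_{d,a}$, $c_\alpha$ and $l_{d,\alpha}$, which are the facts to be explained;
- a letter $q$, which marks the start of the axes.

Write $x_d$ for $\bigvee_a x_{d,a}$. An explanation of $p_{d,a}$ will encode two consecutive points on axis $d$. An explanation of $c_\alpha$ will encode a cell, and one of $l_{d,\alpha}$ a pair of cells.

The *premises* are all instances of the following formulas:
$$\begin{aligned}
&\text{(P1)}&&Ky\big(\neg o_{\bar d}\wedge(x_d\to q),\ \ p_{d,0}\big)\\
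&\text{(P2)}&&Ky\big(\neg o_{\bar d}\wedge(x_d\to x_{d,a+1}),\ \ p_{d,a}\to p_{d,a+1}\big)\\
&\text{(P3)}&&Ky\big(\neg o_1\wedge\neg o_2\wedge\textstyle\bigwedge_\tau\neg\tau_\alpha,\ \ p_{1,a}\to(p_{2,b}\to c_\alpha)\big)\\
&\text{(P4)}&&Ky\big(\top,\ \ c_\alpha\to(c_{\alpha+\varepsilon_d}\to l_{d,\alpha})\big).
\end{aligned}$$
In a premise $Ky(\gamma,\theta)$ we call $\gamma$ the *condition* and $\theta$ the *content*.

Let $\mathit{none}$ be a propositional formula saying that no label holds, and $\mathit{one}$ a propositional formula saying that at most one label holds. Let $\delta$ be the conjunction of all instances of the following *tests*:
$$\begin{aligned}
&\text{(T1)}&&\mathit{none}\wedge K\,\mathit{one}\wedge\widehat Ko_d\wedge\widehat K(q\wedge x_{d,0})\\
&\text{(T2)}&&[?p_{d,a}]\big(\widehat Ko_d\wedge\widehat Kx_{d,a}\to\widehat Kx_{d,a+1}\big)\\
&\text{(T3)}&&[?c_\alpha]\big(\widehat Kx_{1,a}\wedge\widehat Kx_{1,a+1}\wedge\widehat Kx_{2,b}\wedge\widehat Kx_{2,b+1}\to\textstyle\bigvee_\tau\widehat K\tau_\alpha\big)\\
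&\text{(T4)}&&[?l_{d,\alpha}]\neg\big(\widehat Kx_1\wedge\widehat Kx_2\wedge\widehat K\sigma_\alpha\wedge\widehat K\tau_{\alpha+\varepsilon_d}\big)\quad\text{for }(\sigma,\tau)\notin H_d.
\end{aligned}$$
Finally, let $\chi_1$ be the conjunction of $\delta$ and the premises. It has rank $1$.

**Lemma 6.** *If $\chi_1$ is satisfiable, then $\mathcal T$ tiles $\mathbb N^2$.*

*Proof.* Suppose $\mathcal M,w\vDash\chi_1$, with $R$ universal. Let $U_d$ be the set of worlds satisfying $\neg o_{\bar d}\wedge\neg x_d$. By (T1), it contains $w$ and all worlds labelled $o_d$, $x_{\bar d,a}$ or $\tau_\alpha$.

*The axes.* We construct explanations $r_{d,n}$ and worlds $u_{d,n}$ labelled $x_{d,n}$ such that
$$U_d\cup\{u_{d,n},u_{d,n+1}\}\subseteq\|r_{d,n}:p_{d,n}\|.\tag{1}$$
Let $u_{d,0}$ satisfy $q\wedge x_{d,0}$, and let $r_{d,0}$ witness (P1). Then the inclusion $U_d\cup\{u_{d,n}\}\subseteq\|r_{d,n}:p_{d,n}\|$ holds for $n=0$.

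Suppose it holds for $n$. The set on the right contains $w$, an $o_d$-world and an $x_{d,n}$-world. By (T2) it contains a world $u_{d,n+1}$ labelled $x_{d,n+1}$, which gives (1). Let $k$ witness (P2) for $a\equiv n$, and put $r_{d,n+1}=k\cdot r_{d,n}$. The condition of this premise holds throughout $U_d\cup\{u_{d,n+1}\}$. So (App) gives the inclusion for $n+1$.

*The cells.* Let $\pi=(n,m)$ have class $\alpha$, let $k$ witness (P3) for $\alpha$, and put $t_\pi=(k\cdot r_{1,n})\cdot r_{2,m}$. By (1) and (App), the set $\|t_\pi:c_\alpha\|$ contains:

- the worlds $w,\ u_{1,n},\ u_{1,n+1},\ u_{2,m},\ u_{2,m+1}$;
- every world with a label $\tau_\beta$, where $\beta\neq\alpha$.

By (T3), it also contains a world $v_\pi$ with a label $\tau_\alpha$. Put $f(\pi)=\tau$.

*The matching conditions.* Let $\pi'=\pi+\varepsilon_d$. The sets $\|t_\pi:c_\alpha\|$ and $\|t_{\pi'}:c_{\alpha+\varepsilon_d}\|$ share $w$, an $x_1$-world and an $x_2$-world. Since $\pi$ and $\pi'$ have different classes, they also share $v_\pi$ and $v_{\pi'}$. If $k$ witnesses (P4) for $d$ and $\alpha$, these five worlds lie in $\|(k\cdot t_\pi)\cdot t_{\pi'}:l_{d,\alpha}\|$. By (T4), $(f(\pi),f(\pi'))\in H_d$. $\Box$

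The converse needs more care. The tests range over all explanations, and if $\Lambda$ contains all tautologies, any two explanations can be combined.

Fix a tiling $f$ of $\mathbb Z_N^2$ with $3\mid N$. The worlds of our model are:

- an unlabelled world $w_0$;
- worlds $\omega_1,\omega_2$, labelled $o_1,o_2$;
- worlds $u_{d,n}$ for $n\in\mathbb Z_N$, labelled $x_{d,n}$;
- worlds $v_\pi$ for $\pi\in\mathbb Z_N^2$, labelled $\tau_\alpha$, where $\tau=f(\pi)$ and $\alpha$ is the class of $\pi$.

All topics hold everywhere, and $q$ holds exactly at $u_{1,0}$ and $u_{2,0}$. All accessibility relations are universal. Put
$$X_d=\{u_{d,n}\mid n\in\mathbb Z_N\},\qquad X=X_1\cup X_2,\qquad U_d=W\setminus(X_d\cup\{\omega_{\bar d}\}),$$
$$Q_{(n,m)}=\{u_{1,n},u_{1,n+1},u_{2,m},u_{2,m+1}\},\qquad\Pi_d=\{p_{d,0},p_{d,1},p_{d,2}\}.$$

**Definition 7 (Explanations of the grid model).** Each explanation $t$ has a *domain* $D_t\subseteq W$ and, at each $w\in D_t$, a *stock* $\Theta_t(w)$ of propositional formulas. There are four kinds of explanations.

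1. The element $e$ has domain $W$ and empty stock.
2. The element $k_{d,a}$ has domain $U_d\cup\{u_{d,n}\mid n\equiv a+1\}$ and stock $\{p_{d,a}\to p_{d,a+1}\}$.
3. The element $r_{d,n}$ has domain $U_d\cup\{u_{d,n},u_{d,n+1}\}$. Its stock is $\{p_{d,n}\}$ at $u_{d,n+1}$ and $\Pi_d$ elsewhere.
4. A *mixed* explanation is a pair $(D,A)$, where $D\subseteq W\setminus\{\omega_1,\omega_2\}$ and $A\subseteq\{1,2\}\cup\mathbb Z_3^2$, such that:
   - (M1) if $d\in A$, then $D\cap X_d\subseteq\{u_{d,n},u_{d,n+1}\}$ for some $n$;
   - (M2) if $v_\pi\in D$ and the class of $\pi$ is in $A$, then $D\cap X\subseteq Q_\pi$;
   - (M3) if $D\cap X=Q_\pi$, then $v_\pi\in D$.

   Its domain is $D$, and its stock is the same set $\Theta_A$ at every world. This set consists of all contents of (P2), the letters of $\Pi_d$ for $d\in A$, and the contents of (P3) for $\alpha\in A$.

We call $k_{d,a}$ and $r_{d,n}$ *$d$-pure*. Say that $y$ *covers* $s$ and $t$ if, for every $w\in D_s\cap D_t$, we have $w\in D_y$ and $\Theta_y(w)$ tautologically implies each member of $\Theta_s(w)\cup\Theta_t(w)$.

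**Lemma 8 (Existence of products).** *Any two explanations $s,t$ are covered by some explanation.*

*Proof.* If $s=t$, or one of them is $e$, take the other one.

Suppose that $s$ and $t$ are distinct and both $d$-pure. Their domains share $U_d$ and at most one world of $X_d$. So $D_s\cap D_t\subseteq U_d\cup\{u_{d,n}\}$ for some $n$. On this set $r_{d,n}$ has stock $\Pi_d$, which implies every stock of a $d$-pure explanation. Hence $r_{d,n}$ covers $s$ and $t$.

In the remaining cases, one of $s,t$ is mixed, or one is $1$-pure and the other is $2$-pure. So $D=D_s\cap D_t$ omits $\omega_1$ and $\omega_2$. For $y\neq e$, let $A_y$ be $\emptyset$, $\{d\}$ or $A$, according as $y$ is $k_{d,a}$, $r_{d,n}$ or a mixed pair with second component $A$. In each case, $(D_y,A_y)$ satisfies (M1) and (M2), and all stocks of $y$ are subsets of $\Theta_{A_y}$.

It follows that $(D,A_s\cup A_t)$ satisfies (M1) and (M2). If $D\cap X=Q_\pi$ for some $\pi$, add $v_\pi$ to $D$. This preserves (M1) and (M2) and secures (M3). The resulting mixed explanation covers $s$ and $t$. $\Box$

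Let $s\cdot t$ be any explanation that covers $s$ and $t$. Let $\Theta_*$ be the set of contents of (P4). Call a formula *modal* if its main operator is $K_i$, $Ky_i$ or an announcement. Let $L(w)$ consist of the modal formulas true at $w$ and the negations of those false at $w$. Define
$$w\in\mathcal E(t,\varphi)\iff w\in D_t\ \text{ and }\ \Theta_t(w)\cup\Theta_*\cup L(w)\text{ tautologically implies }\varphi.\tag{2}$$

This is a legitimate recursion on $\varphi$. Tautological implication treats modal formulas as atoms, and these atoms occur neither in the stocks nor in $\Theta_*$. So only the truth values of modal subformulas of $\varphi$ matter in (2). Those values depend on $\mathcal E$ only at proper subformulas of $\varphi$. Call the resulting structure $\mathcal M_f$.

**Lemma 9.** *For every $\Lambda$, $\mathcal M_f$ is a finite member of $\mathbb C_{FI}$, and $\mathcal M_f,w_0\vDash\chi_1$.*

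*Proof.* Condition (I) follows from covering. Condition (II) holds because $e$ explains every tautology everywhere. All assumptions in (2) are true at $w$, so the model is factive. It is introspective because $e$ explains every member of $L(w)$ at $w$, and formulas beginning with $K_i$ or $Ky_i$ have the same truth value at all worlds.

Premises (P1), (P2) and (P4) are witnessed by $r_{d,0}$, $k_{d,a}$ and $e$. For (P3), take $(D,\{\alpha\})$, where $D$ is the set of worlds satisfying the condition. It satisfies (M1)–(M3) vacuously. Test (T1) is immediate.

For the other tests, note that the stocks and $\Theta_*$ consist of letters and definite Horn implications. A topic follows from them exactly when it is derivable by modus ponens. Therefore:

- $e$ and $k_{d,a}$ explain no topic;
- $r_{d,n}$ explains exactly the topics in its stock;
- on its domain, $(D,A)$ explains $c_\alpha$ iff $1,2,\alpha\in A$, and it explains $l_{d,\alpha}$ iff $1,2,\alpha,\alpha+\varepsilon_d\in A$.

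(T2) Suppose $Y=\|t:p_{d,a}\|$ contains $\omega_d$ and an $x_{d,a}$-world. Then $t$ is not mixed, so $t=r_{d,n}$ for some $n$. We have $u_{d,n+1}\in Y$ iff $n\equiv a$, and in that case $u_{d,n+1}$ is not labelled $x_{d,a}$. So the $x_{d,a}$-world is $u_{d,n}$. Hence $n\equiv a$ and $u_{d,n+1}\in Y$, as required.

(T3) A non-empty set $\|t:c_\alpha\|$ is the domain $D$ of a mixed explanation with $1,2\in A$. If the antecedent holds in $D$, then (M1) gives $D\cap X=Q_\pi$ for some $\pi$ of class $\alpha$. By (M3), $v_\pi\in D$.

(T4) A non-empty set $\|t:l_{d,\alpha}\|$ is the domain $D$ of a mixed explanation with $\alpha,\alpha+\varepsilon_d\in A$. Suppose $D$ meets $X_1$ and $X_2$, and contains worlds $v_\pi$ and $v_{\pi'}$ of these two classes. By (M2), $Q_\pi\cap Q_{\pi'}$ meets $X_1$ and $X_2$. So each coordinate of $\pi'-\pi$ is $-1$, $0$ or $1$. The classes now force $\pi'=\pi+\varepsilon_d$, and hence $(f(\pi),f(\pi'))\in H_d$. $\Box$

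### 3.2 Removing the conditions

An announcement can change the truth value of a formula without changing what explains it. We use this to simulate conditions. Let $z$ be a new letter. In the following plain formulas, the large conjunctions range over the premises $Ky(\gamma,\theta)$:
$$\chi_2=\bigwedge Ky(\gamma\vee\widehat Kz)\ \wedge\ \langle?\neg z\rangle\Big(\delta\wedge\bigwedge[?(\gamma\vee\widehat Kz)]Ky\,\theta\Big),$$
$$\chi_3=\delta\wedge Ky_1\neg z\wedge K_1\widehat K_2z\wedge\bigwedge\big([?\neg z]Ky_1\rho_\gamma\wedge[?\rho_\gamma]Ky_1\theta\big).$$
In $\chi_3$, we write $\rho_\gamma$ for $\gamma\vee K_2\neg z$, and $\delta$ refers to agent $1$. The formula $\chi_2$ has rank $2$, and $\chi_3$ has rank $1$.

**Lemma 10.** *If $\chi_2$ or $\chi_3$ is satisfiable, so is $\chi_1$. If $\mathcal T$ tiles a torus, then for every $\Lambda$, $\chi_2$ has a finite model in $\mathbb C_{FI}$ and $\chi_3$ has a finite model in $\mathbb C$.*

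*Proof.* All conditions and contents are propositional, and every condition holds at unlabelled worlds.

Suppose $\mathcal M,w\vDash\chi_2$, with $R$ universal. Let $\mathcal N$ be the restricted model that witnesses $\langle?\neg z\rangle$. Then $\mathcal N,w\vDash\delta$, so $w$ is unlabelled. For each premise, some $t$ explains $\gamma\vee\widehat Kz$ everywhere. Since $\mathcal N$ has no $z$-world, announcing $t$ in $\mathcal N$ leaves exactly the $\gamma$-worlds, which include $w$. Afterwards $Ky\,\theta$ holds. Thus $\mathcal N,w\vDash Ky(\gamma,\theta)$, and so $\mathcal N,w\vDash\chi_1$.

Suppose $\mathcal M,w\vDash\chi_3$. Announcing a witness of $Ky_1\neg z$ keeps all of $R_1(w)$. Hence, for each premise, some $t$ explains $\rho_\gamma$ throughout $R_1(w)$. In $\mathcal M$ itself, $\rho_\gamma$ and $\gamma$ agree on $R_1(w)$, because $K_1\widehat K_2z$ holds. So announcing $t$ leaves exactly the $\gamma$-worlds of this class, including $w$. Again we get $Ky_1(\gamma,\theta)$, and so $\mathcal M,w\vDash\chi_1$.

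For the second statement, let $W$ be the set of worlds of $\mathcal M_f$. Add an unlabelled world $*$ at which all topics hold, and make $z$ true only there. Put $*$ into $D_e$, with empty stock, and into no other domain. Add $\neg z$ to every stock at every world of $W$. Products still cover their factors, with $e\cdot e=e$. On $W$, nothing changes for propositional formulas without $z$.

For $\chi_2$, keep the relations universal and define $\mathcal E$ by (2). As before, the model is in $\mathbb C_{FI}$. Since $\widehat Kz\in L(w)$ for every $w$, the element $e$ explains each $\gamma\vee\widehat Kz$ everywhere. Announcing $\neg z$ with $e$ leaves exactly $W$, where $\delta$ holds at $w_0$. A further announcement of why $\gamma\vee\widehat Kz$ leaves only $\gamma$-worlds. The witness of $Ky(\gamma,\theta)$ then witnesses $Ky\,\theta$.

For $\chi_3$, let $R_1$ have the classes $W$ and $\{*\}$, and keep $R_2$ universal. Use (2) with the fixed set $\{K_2\neg z\}$ in place of $L(w)$. Conditions (I) and (II) still hold, and so do $\delta$, $Ky_1\neg z$ and $K_1\widehat K_2z$ at $w_0$. The element $e$ explains $\rho_\gamma$ everywhere, and $\rho_\gamma$ is true everywhere once $*$ is removed. This gives $[?\neg z]Ky_1\rho_\gamma$. In the unrestricted model, $\rho_\gamma$ is equivalent to $\gamma$. This gives $[?\rho_\gamma]Ky_1\theta$. $\Box$

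### 3.3 Removing the knowing-why operator

The formula $\chi_2$ announces explanations of epistemic facts. With one more level of nesting, we need neither such announcements nor $Ky$.

Take new letters $j_{d,a}$ and put $g_{d,a}=K\neg j_{d,a}$. Let
$$\mu_{1,a,b}=\bigvee_{(\sigma,\tau)\in H_1}(\widehat K\sigma_{(a,b)}\wedge\widehat K\tau_{(a+1,b)}),\qquad\mu_{2,a,b}=\bigvee_{(\sigma,\tau)\in H_2}(\widehat K\sigma_{(b,a)}\wedge\widehat K\tau_{(b,a+1)}).$$
Let $\chi_4$ be the conjunction of all instances of:
$$\begin{aligned}
&\text{(G1)}&&\langle?p_{d,0}\rangle g_{d,0}\\
&\text{(G2)}&&[?p_{d,a+1}]\big(\neg g_{d,a+1}\to[?p_{d,a}]\neg g_{d,a+1}\big)\\
&\text{(G3)}&&[?p_{1,a}]\big(g_{1,a}\to[?p_{2,b}](g_{2,b}\to\textstyle\bigwedge_{\sigma\neq\tau}\neg(\widehat K\sigma_\alpha\wedge\widehat K\tau_\alpha))\big)\\
&\text{(G4)}&&[?p_{d,a}]\big(g_{d,a}\to\langle?p_{d,a+1}\rangle(g_{d,a+1}\wedge\textstyle\bigwedge_b[?p_{\bar d,b}](g_{\bar d,b}\to\mu_{d,a,b}))\big).
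\end{aligned}$$

**Lemma 11.** *If $\chi_4$ is satisfiable, then $\mathcal T$ tiles $\mathbb N^2$. If $\mathcal T$ tiles a torus, then for every $\Lambda$, $\chi_4$ has a finite model in $\mathbb C_{FI}$.*

*Proof.* Suppose $\mathcal M,w\vDash\chi_4$, with $R$ universal. Successive announcements about letters restrict $\mathcal M$ to an intersection of sets $\|t:p\|$. Call $\|t:p_{d,a}\|$ *good* if it contains $w$ and no $j_{d,a}$-world.

By (G1), there is a good set $Y_{d,0}$ for $p_{d,0}$. Given a good set $Y_{d,n}$ for $p_{d,n}$, let $Y_{d,n+1}$ be the set $\|t:p_{d,n+1}\|$ of $\mathcal M$, where $t$ witnesses the diamond in (G4). The intersection of these two sets has no $j_{d,n+1}$-world. So $Y_{d,n+1}$ is good by (G2).

By (G3) and (G4), there is exactly one tile $\tau$ such that $Y_{1,n}\cap Y_{2,m}$ contains a $\tau_{(n,m)}$-world. Call it $f(n,m)$. By (G4), $\mu_{1,n,m}$ holds in $Y_{1,n}\cap Y_{1,n+1}\cap Y_{2,m}$, so $(f(n,m),f(n+1,m))\in H_1$. The argument for $H_2$ is symmetric.

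Conversely, let $f$ tile $\mathbb Z_N^2$ with $3\mid N$. Take $w_0$ and the worlds $v_\pi$ as before. For each $j_{d,a}$, add one unlabelled world, the only world where that letter holds. Topics hold everywhere and the relations are universal.

The explanations are $e$ and elements $r_{d,n}$, and every product is $e$. By recursion on formulas, let $e$ explain at each world exactly the formulas true there. Let $r_{d,n}$ explain only $p_{d,n}$, and do so at:

- $w_0$;
- the $j$-worlds other than the $j_{d,n}$-world;
- the worlds $v_\pi$ whose $d$-th coordinate is $n-1$, $n$ or $n+1$.

Only true formulas are explained, and $e$ explains all of them. So this is a model in $\mathbb C_{FI}$.

In (G1), choose $r_{d,0}$. The antecedent of (G2) holds only after announcing $e$, and every explanation of $p_{d,a}$ keeps the $j_{d,a+1}$-world. In (G3) and (G4), each guard $g$ excludes the choice of $e$. The elements $r_{1,n}$ and $r_{2,m}$ share exactly one world $v_\pi$ with $\pi$ in the class of $(n,m)$, which gives (G3). For (G4), answer $r_{d,n}$ by $r_{d,n+1}$. Any subsequent $r_{\bar d,m}$ then keeps the two required adjacent cells. $\Box$

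**Theorem 12 (Undecidability).** *Let $\Lambda$ be any tautology ground. Over each of $\mathbb C$, $\mathbb C_F$, $\mathbb C_I$ and $\mathbb C_{FI}$, satisfiability is undecidable for:*

1. *one-agent formulas of rank $1$ in which announcements explain only letters;*
2. *plain one-agent formulas of rank $2$;*
3. *one-agent formulas of rank $3$ without $Ky$, in which announcements explain only letters.*

*Over $\mathbb C$, it is also undecidable for:*

4. *plain two-agent formulas of rank $1$.*

*All four statements remain true if only finite models are admitted.*

*Proof.* Use $\chi_1$, $\chi_2$, $\chi_4$ and $\chi_3$, respectively. Each is computable from $\mathcal T$. Consider the tiling systems whose formula is satisfiable in the given class. By Lemmas 6 and 9–11, they include all systems that tile a torus, and they all tile $\mathbb N^2$. Theorem 5 applies. $\Box$

## 4 Decidability

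In this section, $\Lambda=\emptyset$ and satisfiability refers to $\mathbb C$. We fix a formula $\chi$ and write $\Sigma$ for its set of subformulas. Rank $0$ is handled by filtration.

**Proposition 13.** *Satisfiability of formulas of rank $0$ is decidable.*

*Proof.* Let $\chi$ be satisfied in $\mathcal M$, and let $I$ be its set of agents. Write $\Sigma_w$ for the set of members of $\Sigma$ true at $w$. We build a model whose worlds are the pairs $(\Sigma_w,f)$ with $f\in\{0,1\}^I$. Letters are evaluated by the first component. For $i\in I$, two worlds are $i$-related if they agree on $f(i)$ and on all formulas beginning with $K_i$ or $Ky_i$. Other agents get the identity relation.

For each $i\in I$, each $i$-class $C$, and each $Ky_i(\psi,\varphi)$ belonging to the worlds of $C$, take a *generator*. Its formula is $\varphi$, and its domain consists of the worlds of $C$ that contain $\psi$. Explanations are sets of generators, with union as product and $e=\emptyset$. A set $t$ explains $\varphi$ at a world if the world lies in the domain of every member of $t$, and $\varphi$ is derivable from their formulas by modus ponens. Condition (I) is clear.

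We show by induction that $\xi\in\Sigma$ holds at $(\Sigma_w,f)$ iff $\xi\in\Sigma_w$. The cases of letters, Boolean connectives and $K_i$ are standard. If $Ky_i(\psi,\varphi)\in\Sigma_w$, its generator is a witness. Indeed, by reflexivity in $\mathcal M$, any $\Sigma_v$ containing this formula and $\psi$ also contains $\varphi$.

Conversely, let $t$ witness $Ky_i(\psi,\varphi)$ at $(\Sigma_w,f)$. Let $Y$ be the set of $\psi$-worlds of $R_i(w)$ in $\mathcal M$. We may assume $Y\neq\emptyset$. For $v\in Y$ and $f'(i)=f(i)$, the world $(\Sigma_v,f')$ satisfies $\varphi$ and lies in the domain of every member of $t$. Varying $f'(j)$ shows that no member of $t$ belongs to an agent $j\neq i$.

So each member of $t$ comes from a formula $Ky_i(\psi',\varphi')\in\Sigma_w$ with $\psi'$ true throughout $Y$. In $\mathcal M$, each such $\varphi'$ has one explanation throughout $Y$. By (I), so does $\varphi$. Hence $\mathcal M,w\vDash Ky_i(\psi,\varphi)$.

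The numbers of worlds and explanations are bounded computably in $\chi$, and only members of $\Sigma$ are explained. We can search all such models. $\Box$

Now let $\chi$ be a plain one-agent formula of rank at most $1$. We will rebuild its models so that any two explanations overlap in a simple way, which prevents the joins used in Lemma 6.

A *type* is a pair of subsets of $\Sigma$. The type of a world lists the formulas true there and the formulas that have an explanation there. From now on $\tau$ denotes a type, and $\varphi\in\tau$ refers to its first component. For a set $Y$ of worlds and a set $B$ of types, $Y[B]$ denotes the worlds of $Y$ whose type is in $B$.

A *profile* over a set $T$ of types is a triple $\pi=(\varphi_\pi,A_\pi,C_\pi)$, where $\varphi_\pi\in\Sigma$, $\emptyset\neq A_\pi\subseteq T$ and $C_\pi:2^T\to2^\Sigma$. It is meant to describe a set $Y=\mathcal E(t,\varphi_\pi)$. The set $A_\pi$ lists the types occurring in $Y$, and $C_\pi(B)$ lists the formulas that have one explanation throughout $Y[B]$.

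The types that survive the corresponding announcement are $S_\pi=\{\tau\in A_\pi\mid\varphi_\pi\in\tau\}$. For $\tau\in S_\pi$ and $\psi\in\Sigma$ of rank $0$, define $\pi,\tau\Vdash\psi$ by the Boolean clauses and the following ones:

- $\pi,\tau\Vdash p$ iff $p\in\tau$;
- $\pi,\tau\Vdash K\psi$ iff $\pi,\tau'\Vdash\psi$ for all $\tau'\in S_\pi$;
- $\pi,\tau\Vdash Ky\,\psi$ iff $\pi,\tau'\Vdash\psi$ for all $\tau'\in S_\pi$, and $\psi\in C_\pi(S_\pi)$.

**Definition 14 (Certificate).** A certificate consists of a set $T$ of types, one of which contains $\chi$, a set $G\subseteq\Sigma$, and a set $P$ of profiles over $T$. For all $\tau\in T$, $\pi\in P$, $B,B'\subseteq T$ and formulas of $\Sigma$, we require:

- (C1) $\tau$ respects $\neg$ and $\wedge$ and contains every member of $G$. Also, $K\psi\in\tau$ iff $\psi$ belongs to all types of $T$, and $Ky\,\psi\in\tau$ iff $\psi\in G$.
- (C2) $[?\varphi]\psi\in\tau$ iff both of the following hold: $\pi',\tau\Vdash\psi$ for all $\pi'\in P$ with $\varphi_{\pi'}=\varphi$ and $\tau\in S_{\pi'}$; and if $\varphi\in G$, then $\psi\in\tau$.
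- (C3) The sets $G$, $C_\pi(B)$ and $\{\varphi_{\pi'}\mid\pi'\in P,\ \tau\in A_{\pi'}\}$ are closed under modus ponens.
- (C4) $G\cup\{\varphi_\pi\}\subseteq C_\pi(T)$. If $B'\cap A_\pi\subseteq B$, then $C_\pi(B)\subseteq C_\pi(B')$.
- (C5) If $\psi\in C_\pi(B)$ and $B\cap A_\pi\neq\emptyset$, there is $\pi'\in P$ such that $\varphi_{\pi'}=\psi$, $B\cap A_\pi\subseteq A_{\pi'}$, and $C_{\pi'}(B'')\subseteq C_\pi(B\cap B'')$ for all $B''\subseteq T$.

**Lemma 15.** *If $\chi$ is satisfiable, it has a certificate.*

*Proof.* Take a model of $\chi$ with $R$ universal. Let $T$ be its set of types, and let $G$ consist of the $\psi\in\Sigma$ for which $Ky\,\psi$ holds. Let $P$ consist of the profiles describing the non-empty sets $\mathcal E(t,\varphi)$ with $\varphi\in\Sigma$.

By induction, $\Vdash$ agrees with truth after the corresponding announcement. Announcing a witness for a member of $G$ changes nothing. These two facts give (C2). Conditions (C1) and (C4) are immediate. Condition (C3) follows from (I), since its last set is the second component of $\tau$.

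For (C5), let $\pi$ describe $Y$. Choose $Y'=\mathcal E(t',\psi)\supseteq Y[B]$, and let $\pi'$ describe $Y'$. The requirements follow from this inclusion and from $Y[B\cap B'']\subseteq Y'[B'']$. $\Box$

**Lemma 16.** *If $\chi$ has a certificate, it is satisfiable.*

*Proof.* We generate worlds, each with a type, and *nodes*, each with a profile. For a node $x$, we write $\varphi_x,A_x,C_x,S_x$ for the data of its profile. Start with two worlds of each type. Then apply the following rules in $\omega$ rounds, once to each generated object.

1. For a world $w$ of type $\tau$ and each $\pi\in P$ with $\tau\in A_\pi$, add a new *root* node with profile $\pi$. Call $w$ its *origin*.
2. For a node $x$, add two new worlds of each type in $A_x$. They are *created by* $x$.
3. For a node $x$ and each pair $B,\psi$ as in (C5), add a new *child* of $x$ with the profile supplied by (C5). Label the edge by $B$.

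The nodes form a forest. Let $h(x)$ consist of the worlds created by $x$, together with its origin if $x$ is a root. Within a tree, these sets are pairwise disjoint.

Write $x\preceq y$ if $x$ is $y$ or an ancestor of $y$. In that case let $B_{xy}$ be the intersection of the labels on the path from $x$ to $y$, with $B_{yy}=T$. Put
$$D_y=\bigcup_{x\preceq y}h(x)[B_{xy}].$$
Thus a child $y$ of $x$ with label $B$ has $D_y=h(y)\cup D_x[B]$.

The explanations are the nodes, elements $g_\psi$ for $\psi\in G$, and $e$. A node $y$ explains only $\varphi_y$, and does so exactly on $D_y$. The element $g_\psi$ explains only $\psi$, and does so everywhere. The element $e$ explains nothing. The relation $R$ is universal, and letters are evaluated according to the assigned types.

**Claim 1.** *The types occurring in $D_y$ are exactly those of $A_y$. If $x\preceq y$, then $\varphi_y\in C_x(B_{xy})$.*

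The first part follows by induction on the depth of $y$, using (C5). For the second, start from $\varphi_y\in C_y(T)$ and apply the last inclusion of (C5) along the path back to $x$.

**Claim 2.** *If $y$ and $z$ lie in different trees, then $|D_y\cap D_z|\le1$. If they lie in one tree, with last common ancestor $x$, then $D_y\cap D_z=D_x[B_{xy}\cap B_{xz}]$.*

No world is created in two trees, so a shared world is the origin of one of them. With two shared worlds, each tree would have created the origin of the other. This is impossible, because an origin is generated before its tree. The second statement follows from the disjointness of the sets $h(\cdot)$ within a tree.

**Claim 3.** *There is a product that satisfies (I).*

Each explanation explains at most one formula, so (I) imposes at most one requirement on each $s\cdot t$. Suppose $Y=\mathcal E(s,\varphi\to\psi)\cap\mathcal E(t,\varphi)$ is non-empty. We need an element that explains $\psi$ throughout $Y$.

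- If neither $s$ nor $t$ is a node, take $g_\psi$, which exists by (C3).
- If exactly one of them is a node $x$, then $\psi\in C_x(T)$ by (C4) and (C3). Take the child of $x$ for $T,\psi$.
- If they are nodes of one tree, Claim 2 gives $Y=D_x[B]$ with $B=B_{xs}\cap B_{xt}$. By Claim 1, (C4) and (C3), $\psi\in C_x(B)$. Take the child of $x$ for $B,\psi$.
- If they are nodes of different trees, then $Y=\{w\}$, and the type of $w$ lies in $A_s\cap A_t$. By (C3), some root with origin $w$ explains $\psi$.

All remaining products may be set to $e$.

**Claim 4.** *Let $\emptyset\neq B\subseteq A_x$ and $\psi\in\Sigma$. Some element explains $\psi$ throughout $D_x[B]$ iff $\psi\in C_x(B)$.*

From right to left, use a child of $x$. From left to right, if the element is $g_\psi$, use (C4). Otherwise it is a node $y$, and $D_y$ contains two worlds created by $x$ for each type in $B$. By Claim 2, $x$ and $y$ lie in one tree. The definition of $D_y$ then gives $x\preceq y$ and $B\subseteq B_{xy}$. Claim 1 and (C4) yield $\psi\in C_x(B)$.

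**Claim 5 (Truth).** *A formula of $\Sigma$ holds at a world $w$ iff it belongs to the type $\tau$ assigned to $w$.*

We use induction. Letters, Boolean connectives and $K$ are handled by (C1). A tree contains at most one of the initial worlds, so no $D_y$ is the whole model. Hence $Ky\,\psi$ holds iff $\psi\in G$, as (C1) requires.

Consider $[?\varphi]\psi$, where $\psi$ has rank $0$. If $\varphi\in G$, announcing $g_\varphi$ changes nothing, and $\psi$ then holds at $w$ iff $\psi\in\tau$.

For a node $x$ with $\varphi_x=\varphi$, the induction hypothesis gives $\|x:\varphi\|=D_x[S_x]$. By Claims 1 and 4, an induction on formulas of rank $0$ shows that truth in this restricted model agrees with $\Vdash$. By Claim 1 and rule 1, the profiles of the nodes that can be announced for $\varphi$ at $w$ are exactly the $\pi\in P$ with $\varphi_\pi=\varphi$ and $\tau\in S_\pi$. Now (C2) completes the induction.

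Some type contains $\chi$, so $\chi$ is satisfied. $\Box$

**Theorem 17 (Classification).** *Let $\Lambda=\emptyset$. Fix a number $n\geq1$ of agents and a bound $k\ge0$ on the rank. Over $\mathbb C$:*

1. *satisfiability of arbitrary formulas is decidable iff $k=0$;*
2. *satisfiability of plain formulas is decidable iff $k=0$ or $n=k=1$.*

*Proof.* There are finitely many candidates for a certificate of a given formula, and each can be checked. So Proposition 13 and Lemmas 15 and 16 give the decidable cases. Parts 1, 2 and 4 of Theorem 12 give all the others. $\Box$

## 5 Comparison with related logics

### 5.1 Logics of knowing why

The closest earlier work is [11]. It studies conditional knowledge why and ordinary announcements $[\gamma]$, and obtains results on axiomatization and expressivity. Ordinary announcements can replace conditions in Theorem 12(1). At an unlabelled world, each premise $Ky(\gamma,\theta)$ is equivalent to $[\gamma]Ky\,\theta$. Thus adding non-nested announcements of explanations makes either of these two extensions of [15] undecidable.

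Wei [14] proves decidability for the bounded-level fragments of a static logic of understanding, whose lowest level corresponds to knowing why. Proposition 13 is a result of the same kind. We include it to complete the classification.

One could instead define the update by restricting to $\mathcal E(t,\varphi)$, without also announcing that $\varphi$ is true. Parts 1 and 3 of Theorem 12 are unaffected. Their tilings are extracted in the same way from the sets $\mathcal E(t,\varphi)$, and in their models the announced letters hold everywhere. The proofs of parts 2 and 4 do use the truth requirement.

### 5.2 Values and quantifiers

Public inspection [6] is deterministic, since a constant has one value at each world. Its logic is governed by Armstrong's axioms. The related logic of functional dependence is decidable [2], although adding equality makes it undecidable [8]. Our language has no equality and no names for explanations. Instead, the reductions place many explanations of the same fact at one world.

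Wang [12] shows that packing $\exists x$ and $K$ together does not restore decidability over S5 when predicates and variables remain in the language. Arbitrary announcements also lead to undecidability with several agents [1]. Theorem 12(1) needs neither variables nor a second agent.

Several of our devices are borrowed. Representing a binary relation by the non-emptiness of an intersection goes back to Kripke [10], and Section 3.3 is a dynamic form of his idea. Colouring coordinates modulo a small number is customary in tiling reductions [5]. Tests that say which kinds of worlds occur in a single set are the subject of instantial neighbourhood logic [3]. Section 3.2 adapts the familiar fact that announcements can change the truth values of epistemic formulas [7]. What is specific to knowing why is that application performs the joins in Lemma 6, so that no announcement has to be nested.

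## 6 Conclusions and Future work

We formalized the announcements of explanations suggested in [15] and showed that they lead to undecidability for every tautology ground. For the empty ground and the class of all models, only one fragment with announcements in our classification is decidable: the plain one-agent fragment of rank $1$.

Several questions remain. Our model of $\chi_3$ is not factive, and we do not know whether plain formulas of rank $1$ with several agents are decidable over $\mathbb C_F$. If they are, factivity would affect decidability, although it has no effect on validity in [15]. We also have not extended Lemma 16 to non-empty grounds. There $e$ may explain many formulas at once, and the proof of Claim 3 no longer applies.

Finally, a speaker might reveal the exact set of explanations of a fact. This update is deterministic and closer to public inspection, and our reductions do not cover it.
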